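\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}

\title{A Patchy Method in High Dimensions: Pointwise Complexity and the Distance to a Nonsmooth Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider control affine, infinite horizon problems whose optimal cost is a smooth strict Lyapunov function on a sublevel set. Let $K$ bound the derivatives of the data, the Hessian of the optimal cost, and the constants of quadratic growth. Let $\delta$ be the distance from the data to the problems whose optimal cost is not $C^2$ on that set. We prove that $1/\delta$ is polynomially equivalent to the sensitivity of the optimal closed loop flow, up to powers of $K$ and independently of the dimension. Given a path of length at most $K$ from the origin to a state in the sublevel set, a variant of the patchy method then finds the optimal cost and control at that state to accuracy $\varepsilon$ from $(K/(\delta\varepsilon))^{O(1)}$ evaluations of the data. No convexity in the state is assumed. The dependence on $\delta$ is optimal up to the exponent: there are single input problems, with dimension and $K$ polylogarithmic in $1/\delta$, on which every randomized algorithm needs $\delta^{-\Omega(1)}$ evaluations.
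\end{abstract}

\section{Introduction}
This paper concerns the work needed to solve, at one initial state, the problem of minimizing
\begin{subequations}\label{eq:ocp}
\begin{equation}
\int_0^\infty \Bigl(q(x)+\frac12|u|^2\Bigr)\,dt
\end{equation}
along trajectories of
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,\quad 1\le m\le n .
\end{equation}
\end{subequations}
The data are smooth on the ball $B=\{|x|\le2\}$, with $f(0)=0$ and $q(0)=0$. The control must keep the state in $B$ and drive it to the origin. We write $\pi(x)$ for the optimal cost from $x$ and $\kappa(x)$ for the optimal feedback. A positive state dependent weight on the control can be absorbed into $g$.

The patchy method of Navasca and Krener \cite{NK} extends Al'brekht's series solution \cite{Al} outward from the origin along sequences of patch points. Hunt and Krener \cite{HK} analyzed a version of it, assuming that $\pi$ is a smooth strict Lyapunov function. Their error bound at the $i$th point of a sequence contains a factor $(L^i-1)/(L-1)$, and it does not vanish under refinement.

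In their method the result at a patch point depends on only one sequence of earlier points. So a single value does not require a partition of the state space. This raises a question. Does their smoothness hypothesis allow one short sequence to do the job, whatever the dimension?

The answer is governed by the \emph{margin} $\delta$, the size of the smallest perturbation of $(f,g,q)$ that destroys the hypothesis. We work with \emph{$K$-regular} problems, a quantitative form of the hypothesis defined in \S\ref{sec:ass}. In the following statements $C$ does not depend on $n$, $m$ or $K$.
\begin{enumerate}
\item If $\Gamma$ is the largest factor by which the optimal closed loop flow stretches a tangent vector, then
\[
(K\Gamma)^{-C}\le\delta\le K^C\Gamma^{-2/3}
\]
(Theorems \ref{thm:upper} and \ref{thm:lower}).
\item Given a lower bound $\delta_0$ for $\delta$ and a path of length at most $K$ from $0$ to $x$ in the computational domain, $\pi(x)$ and $\kappa(x)$ can be found to accuracy $\varepsilon$ from $(K/(\delta_0\varepsilon))^C$ evaluations of the data. The arithmetic cost is polynomial in $n$ (Theorem \ref{thm:cost}).
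\item In the worst case every algorithm needs $\delta_0^{-1/C}$ evaluations, already for $\varepsilon=1/3$ and $n,K\le(\log(1/\delta_0))^C$ (Theorem \ref{thm:hard}).
\end{enumerate}
Thus, for pointwise evaluation in this class, smoothness that survives small modeling errors removes the curse of dimensionality. Bounds on the derivatives of $\pi$ alone do not give a polynomial algorithm.

Our method stores a sampled trajectory at each patch point in place of a Taylor polynomial, so we make no claim about the convergence of the scheme in \cite{HK}. Arithmetic is exact, and we have not tried to make the exponents small.

\subsection{The Hamilton-Jacobi-Bellman PDE and its characteristics}
By dynamic programming, wherever $\pi$ is $C^1$ in the interior of $B$ it solves the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{eq:hjb}
H(x,\nabla\pi(x))=0,\qquad H(x,p)=p\cdot f(x)-\tfrac12|g(x)^Tp|^2+q(x).
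\end{equation}
The associated feedback is $\kappa=-g^T\nabla\pi$. The graph of the gradient of a $C^2$ solution is locally invariant under the characteristic equations
\begin{equation}\label{eq:char}
\dot z=\mathcal X(z),\qquad z=(x,p),\quad \mathcal X=(H_p,-H_x).
\end{equation}
We use the verification argument in the following form.

\begin{lemma}\label{lem:ver}
Suppose $q>0$ on $B\setminus\{0\}$. Let $Y$ be a compact neighborhood of $0$ in the interior of $B$. Let $V$ be a smooth solution of \eqref{eq:hjb} near $Y$, with $V(0)=0$, $0<V\le a$ on $Y\setminus\{0\}$, and $V=a$ on $\partial Y$. Then $\pi=V$ on $Y$, and $\pi\ge a$ outside $Y$.
\end{lemma}
\begin{proof}
Along any trajectory in $Y$,
\begin{equation}\label{eq:square}
\frac{d}{dt}V+q+\frac12|u|^2=\frac12|u+g^T\nabla V|^2 .
\end{equation}
Under $u=-g^T\nabla V$ the state stays in $Y$ and tends to $0$, at cost $V(x)$. Any competitor that stays in $Y$ costs at least $V(x)$. One that visits the complement of $Y$ costs at least $a$ after its last visit to $\partial Y$.
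\end{proof}

\subsection{Earlier work on pointwise solutions}
Kang and Wilcox \cite{KW} solve a boundary value problem for \eqref{eq:char} at each state of interest. Their error analysis takes the accuracy of the boundary value solver as given. Darbon and Osher \cite{DO} reduce certain state independent equations to convex optimization. For state dependent equations, the related methods of \cite{CDOY,YD} lead to optimization problems that need not be convex. Exponential lower bounds for general dynamic programming problems appear in \cite{CT} and, for evaluation at one state, in \cite{One}.

Several of our tools are borrowed. Multiple shooting \cite{BP} and Newton type continuation in the initial state \cite{Oh,DBS} are standard. Constructing $\pi$ from a stable manifold goes back to Lukes \cite{Lu}. The principle that a condition number is an inverse distance to ill-posedness is developed in \cite{De,DLR}, and condition numbers control the cost of path following in \cite{SS}. Our lower bound uses Nemirovski's maximum of shifted linear forms \cite{Ne} and a random chain argument as in \cite{CDHS}. Its recursive indexing is modeled on the embedding of a long line in a cube in \cite{FGMS}.

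What we believe to be new is that the margin of smoothness of $\pi$ determines, up to powers, both the condition of problem \eqref{eq:ocp} and its worst case complexity.

\section{Derivation of the method}
\subsection{Assumptions on the control problem}\label{sec:ass}
Fix an integer $d\ge1$. Vectors carry the Euclidean norm, and derivatives carry the induced norm of multilinear maps. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. Put $X_a=\{x\in B:\pi(x)\le a\}$. The computational domain is $X_c$.

\begin{definition}
Let $K\ge2$. The problem with data $f,g,q$ and level $c\ge1/K$ is \emph{$K$-regular} if
\begin{enumerate}
\item $q(x)\ge|x|^2/K$, and the derivatives of $f,g,q$ of orders $0,\dots,d+2$ are bounded by $K$ on $B$;
\item $X_{2c}$ is a compact subset of the unit ball, and $\pi$ is smooth near it;
\item on $X_{2c}$ we have $|x|^2/K\le\pi\le K|x|^2$, $|\nabla\pi|\le K|x|$ and $\|D^2\pi\|\le K$.
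\end{enumerate}
\end{definition}

Through \S\ref{sec:persist} the problem is $K$-regular. Let $b=f+g\kappa$ be the closed loop field, $\varphi_t$ its flow, and $\ell=q+\frac12|\kappa|^2$. On $X_{2c}$ the quantities $|b|$, $\|Db\|$ and $|\nabla\ell|$ are at most $K^C$, and
\begin{equation}\label{eq:lyap}
\nabla\pi\cdot b=-\ell\le-\pi/K^2,\qquad |\varphi_t(x)|\le K|x|e^{-t/(2K^2)} .
\end{equation}
Since $|\nabla\pi|\le K$, the open ball of radius $K^{-2}$ about any point of $X_c$ lies in $X_{2c}$.

\subsection{The sensitivity and the margin}
\begin{definition}
The \emph{sensitivity} is
\[
\Gamma=\sup\{\|D\varphi_t(x)\|:x\in X_c,\ t\ge0\}.
\]
A \emph{perturbed problem} has smooth data $\tilde f,\tilde g,\tilde q$ on $B$ such that $\tilde f$, $\tilde q$ and $\nabla\tilde q$ vanish at $0$. Its \emph{size} is the largest norm on $B$ of a derivative of order $0,\dots,d+1$ of $\tilde f-f$, $\tilde g-g$ or $\tilde q-q$. The \emph{margin} $\delta$ is the supremum of those $\theta\le1/K$ for which every perturbed problem of size at most $\theta$ has an optimal cost that is finite and $C^2$ on $\{\pi<c\}$.
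\end{definition}

The margin asks for no bound on the derivatives of the perturbed costs. The restriction $\theta\le1/K$ ensures that $\tilde q\ge|x|^2/(2K)$.

As an example, suppose a change of state variables turns the problem into a linear quadratic regulator with closed loop matrix $A_0$, as happens for the test problem of \cite{HK}. If the change of variables and its inverse have derivatives bounded by $K$, then $\Gamma\le K^2\sup_t\|e^{tA_0}\|$. The method below does not need to know the change of variables.

\subsection{The information stored at a patch point}
Choose $\Delta=K^{-C}$ so small that the time $\Delta$ map $\Phi$ of \eqref{eq:char} is defined on $\Omega=\{|x|\le3/2,\ |p|\le2K\}$, with first and second derivatives bounded by $2$. For a sequence $z=(z_0,\dots,z_J)$ of points $z_j=(x_j,p_j)$ of $\Omega$, define the residual
\[
\mathcal R_x(z)=\bigl(x_0-x,\ z_1-\Phi(z_0),\ \dots,\ z_J-\Phi(z_{J-1}),\ z_J\bigr).
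\]
At the patch point $x$ we store an approximation to the sampled optimal characteristic $Z(x)$, whose entries are
\[
Z_j(x)=\bigl(\varphi_{j\Delta}(x),\nabla\pi(\varphi_{j\Delta}(x))\bigr).
\]
Only the last entry of $\mathcal R_x(Z(x))$ can be nonzero. Given a step length $h\in(0,1)$, use \eqref{eq:lyap} to choose $J\le K^C\log(2/h)$ such that
\begin{equation}\label{eq:tail}
|\mathcal R_x(Z(x))|\le h/8\qquad\text{for all }x\in X_c .
\end{equation}

\subsection{Computing the solution at a new patch point}
Let $x^0=0,x^1,x^2,\dots$ be patch points, each joined to the next by a curve in $X_c$ of length at most $h$. Start from $z^0=0$ and $\pi^0=0$. Write $p^i$ for the costate in the first entry of $z^i$, and put $\kappa^i=-g(x^i)^Tp^i$.

To move to $x^{i+1}$, apply Euler's method to \eqref{eq:char} and its variational equation. This gives a vector $\hat R$ and a matrix $\hat D$ within $h/8$ of $\mathcal R_{x^{i+1}}(z^i)$ and $D\mathcal R_{x^{i+1}}(z^i)$. Then set
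\begin{equation}\label{eq:step}
z^{i+1}=z^i-\hat D^{\dagger}\hat R,\qquad
\pi^{i+1}=\pi^i+p^i\cdot(x^{i+1}-x^i),
\end{equation}
where $\hat D^\dagger$ is the least squares left inverse.

\section{Error bound and cost of the method}
We first bound the linearized problem in terms of $\Gamma$. The two theorems on the method come at the end of the section.

\subsection{The linearized characteristic equations}
Along an optimal trajectory put $A(t)=Db(x(t))$ and $S(t)=D^2\pi(x(t))$. The substitution $p=\nabla\pi(x)+e$ is symplectic and turns $H$ into $e\cdot b-\frac12|g^Te|^2$. So a variation $(\xi,\eta)$ of the optimal characteristic, written in the variables $\xi$ and $e=\eta-S\xi$, satisfies
\begin{equation}\label{eq:lin}
\dot\xi=A\xi-gg^Te,\qquad \dot e=-A^Te .
\end{equation}

\begin{lemma}\label{lem:decay}
There are $\lambda$, $r_0<c$ and $c'\in(c,2c)$, with $\lambda$, $r_0$ and $c'-c$ all at least $K^{-C}$, such that
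\[
\|D\varphi_t(x)\|\le
\begin{cases}
K^Ce^{-2\lambda t}, & x\in X_{r_0},\\
K^C\Gamma e^{-2\lambda t}, & x\in X_{c'} .
\end{cases}
\]
Moreover $\Gamma\le\exp(K^C)$. We may take $\lambda\le1/(4K^2)$.
\end{lemma}
\begin{proof}
We have $H_{xx}(0,0)=D^2q(0)\ge2I/K$, and $H_{xx}$ is $K^C$-Lipschitz on $\Omega$. Hence $H_{xx}\ge I/K$ along optimal characteristics starting in $X_{r_0}$, for a suitable $r_0=K^{-C}$. Let $\dot\xi=A\xi$ along such a characteristic, and put $E=\xi\cdot S\xi$. Since $(\xi,S\xi)$ solves the linearization of \eqref{eq:char},
\[
\dot E=-|g^TS\xi|^2-\xi\cdot H_{xx}\xi\le-|\xi|^2/K\le-E/K^2 .
\]
For large $t$ we have $E\ge0$, because $D^2\pi(0)$ is positive definite. Using $|\dot\xi|\le K^C|\xi|$, we get
\[
E(t)\ge K^{-1}\int_t^\infty|\xi|^2\ge K^{-C}|\xi(t)|^2 .
\]
The first bound follows.

By \eqref{eq:lyap} we can choose $c'=c+K^{-C}$ so that trajectories from $X_{c'}$ enter $X_c$ within time $1/\max\|Db\|$. They enter $X_{r_0}$ within time $K^C$. After decreasing $\lambda$, this gives the second bound. Gronwall's inequality up to the entry time gives $\Gamma\le\exp(K^C)$.
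\end{proof}

\begin{lemma}\label{lem:inv}
There is $\Lambda=K^C\Gamma^2\ge K$, independent of $J$, such that for $x\in X_c$ and all $v$,
\[
\|DZ(x)\|\le\Lambda,\qquad |v|\le\Lambda\,|D\mathcal R_x(Z(x))v| .
\]
\end{lemma}
\begin{proof}
The first bound follows by summing the estimate of Lemma \ref{lem:decay} over the times $j\Delta$.

For the second, write $v_j=(\xi_j,\eta_j)$, $e_j=\eta_j-S(j\Delta)\xi_j$ and
\[
D\mathcal R_x(Z(x))v=(\xi_0,\rho_0,\dots,\rho_{J-1},v_J).
\]
Let $\Psi_j=D\varphi_\Delta(\varphi_{j\Delta}(x))$. Integrating \eqref{eq:lin} over one step gives
\[
e_j=\Psi_j^T(e_{j+1}-\rho_j''),\qquad
\xi_{j+1}=\Psi_j\xi_j-B_je_j+\rho_j',
\]
where $\|B_j\|\le K^C$ and $|\rho_j'|,|\rho_j''|\le(K+1)|\rho_j|$. Solve the first recursion backward from $e_J$, and then the second forward from $\xi_0$. A product of $k$ consecutive $\Psi_j$ has norm at most $K^C\Gamma e^{-2\lambda k\Delta}$. By Young's convolution inequality, each of the two solution operators therefore has Euclidean norm at most $K^C\Gamma$.
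\end{proof}

\subsection{An error bound that is uniform along the sequence}
\begin{theorem}\label{thm:err}
Let $\Lambda$ be at least the number in Lemma \ref{lem:inv}, and let $h\le1/(32\Lambda^2)$. Then \eqref{eq:step} is well defined, and for every $i$,
\[
|z^i-Z(x^i)|\le\Lambda h,\qquad
|\kappa^i-\kappa(x^i)|\le K\Lambda h,\qquad
|\pi^i-\pi(x^i)|\le2\Lambda ih^2 .
\]
\end{theorem}
\begin{proof}
The first bound holds for $i=0$. Assume it for $i$, and put $Z=Z(x^{i+1})$ and $a=|z^i-Z|$. Lemma \ref{lem:inv} gives $a\le2\Lambda h\le1/(16\Lambda)$, so the entries of $z^i$ lie in $\Omega$. Also
\[
\|\hat D-D\mathcal R_{x^{i+1}}(Z)\|\le2a+h/8\le1/(2\Lambda).
\]
Hence $\hat D$ is injective and $\|\hat D^\dagger\|\le2\Lambda$. By Taylor's theorem and \eqref{eq:tail},
\[
|z^{i+1}-Z|=\bigl|\hat D^\dagger\bigl(\hat D(z^i-Z)-\hat R\bigr)\bigr|
\le2\Lambda\Bigl(a^2+\frac{3h}8\Bigr)\le\frac a8+\frac{3\Lambda h}4\le\Lambda h .
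\]
This proves the first bound, and the second follows from it. On the curve from $x^i$ to $x^{i+1}$ we have $|\nabla\pi-p^i|\le Kh+\Lambda h\le2\Lambda h$. Integrating along these curves gives the third.
\end{proof}

An \emph{evaluation} returns $f,g,q$ and their first two derivatives at one point.

\begin{theorem}\label{thm:cost}
Suppose the problem is $K$-regular with margin at least $\delta_0>0$. Let $K$, $\delta_0$ and $\varepsilon\in(0,1)$ be given, together with a curve in $X_c$ from $0$ to $x$, parametrized by arclength and of length at most $K$. Then the method finds $\pi(x)$, $\nabla\pi(x)$ and $\kappa(x)$ to within $\varepsilon$. It uses at most $(K/(\delta_0\varepsilon))^C$ evaluations and $n^4(K/(\delta_0\varepsilon))^C$ arithmetic operations.
\end{theorem}
\begin{proof}
Theorem \ref{thm:upper} below gives $\Gamma\le K^C\delta_0^{-3/2}$, so we may take $\Lambda=K^C\delta_0^{-3}$. Let
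\[
h=\min\{1/(32\Lambda^2),\ \varepsilon/(4K\Lambda)\},
\]
and follow the curve in at most $\lceil K/h\rceil$ steps. Theorem \ref{thm:err} gives the accuracy. Each step needs $(K/h)^C$ Euler substeps and one least squares solution with $2n(J+1)$ unknowns. A substep costs one evaluation and $O(n^4)$ operations.
\end{proof}

The straight segment serves as the curve if $X_c$ is star shaped about $0$, or if $|x|^2\le c/K$. So does any trajectory from $x$ to $0$ of cost at most $c$ and length at most $K$.

The method can then be continued as a feedback law. Take the sampled states of the plant as the next patch points, and hold $\kappa^i$ between samples. Let $\varepsilon\le K^{-2}$ and use the sampling period $(\delta_0\varepsilon/K)^C$. While the state is in $X_c$, Theorem \ref{thm:err} gives $|u-\kappa(x(t))|\le\varepsilon$, and then \eqref{eq:square} gives $\dot\pi\le-\pi/K^2+\varepsilon^2/2$. So the state never leaves $X_c$, and
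\[
\pi(x(t))\le e^{-t/K^2}\pi(x)+\tfrac12K^2\varepsilon^2,\qquad
\int_0^t\bigl(q+\tfrac12|u|^2\bigr)+\pi(x(t))\le\pi(x)+\tfrac12\varepsilon^2t .
\]

\section{A sensitive problem is close to a nonsmooth one}
\begin{theorem}\label{thm:upper}
Every $K$-regular problem satisfies $\delta\le K^C\Gamma^{-2/3}$.
\end{theorem}

The idea is to change the data near two points of one optimal trajectory. At the first point we give the control a little authority in a direction that the flow later expands. At the second we offer a small reward for leaving the trajectory. The trajectory remains an extremal, but it violates Jacobi's necessary condition.

A reward of this kind cannot detect a displacement along the trajectory itself. So before proving the theorem, we show that some of the expansion is transversal.

\begin{lemma}\label{lem:trans}
Either $\Gamma\le K^C$, or there are an optimal trajectory $\gamma$, a time $t_2\ge K^{-C}$, and a solution $\psi$ of $\dot\psi=-A^T\psi$ along $\gamma$, such that
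\[
r_0\le\pi(\gamma(t_2))<\pi(\gamma(0))<c,\quad
\psi\cdot\dot\gamma\equiv0,\quad |\psi(t_2)|=1,\quad |\psi(0)|\ge K^{-C}\Gamma .
\]
\end{lemma}
\begin{proof}
The set $X_c$ is the closure of $\{\pi<c\}$. So we can choose $\gamma$ with $\pi(\gamma(0))<c$ and a solution of $\dot\xi=A\xi$ with $|\xi(0)|=1$ and $\sup|\xi|\ge\Gamma/2$. Let $t_*\le K^C$ be the time at which $\gamma$ enters $X_{r_0}$. By Lemma \ref{lem:decay},
\[
\max_{[0,t_*]}|\xi|\ge K^{-C}\Gamma ,
\]
and we may assume $t_*>0$.

On $[0,t_*]$ write $\xi=\xi^\perp+\beta b$ with $\nabla\pi\cdot\xi^\perp=0$. There $\ell\ge K^{-C}$, so $|\beta(0)|\le K^C$ and $|\xi^\perp|\le K^C\operatorname{dist}(\xi,\R b)$. Both $\xi$ and $b$ solve the variational equation, and each of its solutions $v$ satisfies $\frac d{dt}(\nabla\pi\cdot v)=-\nabla\ell\cdot v$. It follows that
\[
\dot\beta=\nabla\ell\cdot\xi^\perp/\ell .
\]
Let $M$ be the maximum of $\operatorname{dist}(\xi,\R b)$ on $[0,t_*]$, attained at $t_2$. We conclude that $\Gamma\le K^C(1+M)$.

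If $M\le3$, the first alternative holds. Otherwise $|\xi(t_2)|>3$, which forces $t_2\ge K^{-C}$. Take for $\psi(t_2)$ the unit vector orthogonal to $b$ with $\psi\cdot\xi=M$. Both $\psi\cdot b$ and $\psi\cdot\xi$ are constant in time, so $|\psi(0)|\ge M$.
\end{proof}

{\em Proof of Theorem \ref{thm:upper}.}
Since $\delta\le1$, we may assume the second alternative of Lemma \ref{lem:trans}. Put $t_1=0$ and $p(t)=\nabla\pi(\gamma(t))$, and extend $\gamma$ backward in $X_{2c}$ for a time $K^{-C}$. The pair $(\gamma,p)$ solves \eqref{eq:char}, and
\[
\dot S=-H_{xx}-H_{xp}S-SH_{px}+Sgg^TS .
\]
So the derivatives of $\gamma$, $p$ and $S$ up to order $d+1$ are at most $K^C$.

\emph{Step 1: two neighborhoods.} By \eqref{eq:lyap}, $|\dot\gamma(t_i)|\ge K^{-C}$ for $i=1,2$. Choose $\sigma=K^{-C}$ so that the intervals $I_i=[t_i-\sigma,t_i+\sigma]$ are disjoint, and on $I_i$
\[
|\dot\gamma-\dot\gamma(t_i)|\le\tfrac12|\dot\gamma(t_i)|,\qquad
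|\psi-\psi(t_i)|\le\tfrac12|\psi(t_i)| .
\]
By \eqref{eq:lyap} again, $|\pi(\gamma(t))-\pi(\gamma(t_i))|\ge K^{-C}$ for $t\notin I_i$. Since $\pi$ is $K$-Lipschitz near $\gamma(t_i)$, there are disjoint balls $U_i\subset\{\pi>r_0/2\}$, of radius $K^{-C}$ and centered at $\gamma(t_i)$, that $\gamma$ meets only during $I_i$. If the radius is a small enough power of $K$, then for $x\in U_i$ the equation
\[
(x-\gamma(\tau))\cdot\dot\gamma(t_i)=0
\]
has a unique solution $\tau(x)\in I_i$. Let $0\le\chi_i\le1$ be a cutoff supported in $U_i$ and equal to $1$ on the concentric ball of half the radius. The derivatives of $\tau$ and $\chi_i$ up to order $d+1$ are at most $K^C$. After $t_i$, we have $\chi_i(\gamma(t))=1$ for a time at least $K^{-C}$.

\emph{Step 2: the perturbation.} For $0<\theta\le1$, with $\tau=\tau(x)$, set
\[
w(x)=p(\tau)+S(\tau)(x-\gamma(\tau))\ \text{ on }U_1,\qquad
\rho(x)=-\theta\chi_2(x)|x-\gamma(\tau)|^2 .
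\]
Along $\gamma$ we have $w=p$ and, because $\dot p=S\dot\gamma$, also $Dw=S$. Obtain $\tilde g$ by adding $\pm\theta\chi_1\psi(0)/|\psi(0)|$ to the first column of $g$. By the parallelogram law, one of the two signs gives
\begin{equation}\label{eq:E}
E:=\int_0^\sigma|\tilde g(\gamma)^T\psi|^2\,dt\ge K^{-C}\theta^2\Gamma^2 .
\end{equation}
With $N=\tilde g\tilde g^T-gg^T$, define
\[
\tilde f=f+Nw,\qquad \tilde q=q-\tfrac12w\cdot Nw+\rho .
\]
This perturbed problem has size at most $K^C\theta$, and its Hamiltonian is
\[
\tilde H=H-\tfrac12(p-w)\cdot N(p-w)+\rho .
\]
The added terms and their first derivatives vanish along $(\gamma,p)$, which therefore remains a characteristic. The linearization \eqref{eq:lin} becomes
\begin{equation}\label{eq:lin2}
\dot\xi=A\xi-\tilde g\tilde g^Te,\qquad \dot e=-A^Te-D^2\rho\,\xi .
\end{equation}

\emph{Step 3: Jacobi's condition.} Suppose the size is at most $1/K$ and the perturbed optimal cost $\tilde\pi$ is $C^2$ on $\{\pi<c\}$. The data are unchanged near $X_{r_0/4}$, so $\tilde\pi=\pi$ on that set by Lemma \ref{lem:ver}. Hence $p(t)=\nabla\tilde\pi(\gamma(t))$ for large $t$. By local invariance of the graph of $\nabla\tilde\pi$, this holds for all $t\ge0$.

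The tangent spaces of that graph are transported by \eqref{eq:lin2}. Thus $Y(t)=D^2\tilde\pi(\gamma(t))-S(t)$ satisfies
\[
\dot Y+A^TY+YA-Y\tilde g\tilde g^TY+D^2\rho=0,\qquad Y=0\text{ for large }t .
\]
Let $\dot\xi=A\xi+\tilde gv$ with $\xi(0)=0$, where $v=\tilde g^T\psi$ on $[0,\sigma]$ and $v=0$ afterwards. Integrating the derivative of $\xi\cdot Y\xi$ gives
\begin{equation}\label{eq:jacobi}
\int_0^\infty\bigl(|v|^2+\xi\cdot D^2\rho\,\xi\bigr)dt
=\int_0^\infty|v+\tilde g^TY\xi|^2dt\ge0 .
\end{equation}
Here $\int|v|^2=E$, and $\psi\cdot\xi=E$ for $t\ge\sigma$. On $I_2$ we have $|\psi|\le2$ and $\psi\cdot\dot\gamma=0$, so
\[
\xi\cdot D^2\rho\,\xi=-2\theta\chi_2\,|\xi-(\nabla\tau\cdot\xi)\dot\gamma|^2\le-\tfrac12\theta\chi_2E^2 .
\]
Outside $I_2$ this term is zero. Now \eqref{eq:jacobi} gives $\theta E\le K^C$. With \eqref{eq:E} we obtain $\theta^3\Gamma^2\le K^{C_1}$, where $C_1$ depends only on $d$.

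Take $\theta=(2K^{C_1}\Gamma^{-2})^{1/3}$. If $\theta>1$, there is nothing to prove. Otherwise the perturbed problem either has size greater than $1/K$ or has an optimal cost that is not $C^2$ on $\{\pi<c\}$. In both cases $\delta\le K^C\theta$.
\endproof

\section{Smoothness survives perturbations of size $(K\Gamma)^{-C}$}\label{sec:persist}
\begin{theorem}\label{thm:lower}
Every $K$-regular problem satisfies $\delta\ge(K\Gamma)^{-C}$. In fact, every perturbed problem of size at most $(K\Gamma)^{-C}$ has an optimal cost that is a smooth strict Lyapunov function on $X_c$.
\end{theorem}
\begin{proof}
Take $\lambda$ and $c'$ from Lemma \ref{lem:decay}. Let $\mathcal Z$ be the Banach space of continuous curves $z:[0,\infty)\to\R^{2n}$ with $\|z\|=\sup e^{\lambda t}|z(t)|<\infty$. For $\pi(x)<c'$ let $z^*$ be the optimal characteristic from $x$. It depends continuously on $x$ in $\mathcal Z$, and $\|z^*\|\le K^C|x|$.

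Given $r=(r_1,r_2)\in\mathcal Z$, consider the equation $\dot v-D\mathcal X(z^*)v=r$ for $v=(\xi,\eta)$, with $\xi(0)=\xi_0$. Let $\Psi(t,s)$ be the transition matrix of $A$. By \eqref{eq:lin} and Lemma \ref{lem:decay}, the unique solution in $\mathcal Z$ is given by
\begin{align*}
e(t)&=-\int_t^\infty\Psi(s,t)^T(r_2-Sr_1)\,ds,\\
\xi(t)&=\Psi(t,0)\xi_0+\int_0^t\Psi(t,s)(r_1-gg^Te)\,ds .
\end{align*}
For $\xi_0=0$ write $v=\mathcal Gr$. Then $\|\mathcal G\|\le K^C\Gamma^2$.

Let $\tilde{\mathcal X}$ be the characteristic field of a perturbed problem of size $\theta\le1/K$. The difference $\tilde{\mathcal X}-\mathcal X$ vanishes at $0$ and is $K^C\theta$-Lipschitz on $\Omega$. The curve $z^*+v$ is a perturbed characteristic starting over $x$ exactly when
\[
v=\mathcal G\bigl[\tilde{\mathcal X}(z^*+v)-\mathcal X(z^*)-D\mathcal X(z^*)v\bigr].
\]
At $v=0$ the bracket has norm at most $K^C\theta|x|$. On the ball $\|v\|\le a\le1/2$ its Lipschitz constant is at most $K^C(\theta+a)$. Choose first $a$ and then $\theta$ as small powers of $1/(K\Gamma)$. The right side is then a contraction of this ball, and its fixed point satisfies $\|v\|\le K^C\Gamma^2\theta|x|$.

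At $z=z^*+v$, the linearization of the boundary value problem for $\dot z=\tilde{\mathcal X}(z)$ is a small perturbation of the invertible one above. The implicit function theorem and the uniqueness of the fixed point show that $z$ depends smoothly on $x$ in $\mathcal Z$.

Write $z(t)=(x(t),p(t))$ and $u=-\tilde g^Tp$, and let $V(x)$ be the perturbed cost of this trajectory. If $\partial$ is a derivative with respect to the initial state, the characteristic equations give
\[
\partial\bigl(\tilde q+\tfrac12|u|^2\bigr)=-\frac d{dt}\bigl(p\cdot\partial x(t)\bigr).
\]
Hence $\nabla V(x)=p(0)$. The Hamiltonian $\tilde H$ is constant along $z$, and $z(t)\to0$. So $V$ is a smooth solution of the perturbed HJB equation on $\{\pi<c'\}$.

Comparing the running costs gives $|V-\pi|\le K^C\Gamma^2\theta|x|^2$. For $\theta\le(K\Gamma)^{-C}$, it follows that $V>0$ away from $0$ and $|V-\pi|<(c'-c)/4$. The set $Y=\{\pi<c',\ V\le(c+c')/2\}$ is then compact and contains $X_c$ in its interior. By Lemma \ref{lem:ver}, $V$ is the perturbed optimal cost on $Y$. It is a strict Lyapunov function by \eqref{eq:square}.
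\end{proof}

\section{Every method needs a power of $1/\delta$}
We state the lower bound now and prove it after three lemmas.

\begin{theorem}\label{thm:hard}
For every sufficiently small $\delta_0>0$ there are $n,K\le(\log(1/\delta_0))^C$, a point $\bar x$, and a family of $K$-regular problems with $m=1$ and the following properties.
\begin{enumerate}
\item All members have the same $f$, $g$ and $c$, and all have margin at least $\delta_0$.
\item In each member the segment from $0$ to $\bar x$ lies in $X_c$, and the derivatives of $\pi$ up to order $d+2$ are bounded by $K$ on $X_{2c}$.
\item A randomized algorithm that finds $\pi(\bar x)$ to within $1/3$, with probability at least $2/3$ on each member, needs at least $\delta_0^{-1/C}$ successive rounds of evaluations in the worst case. This holds even if a round contains $\delta_0^{-1/C}$ evaluations and each returns the derivatives of all orders.
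\end{enumerate}
\end{theorem}

We first build a function $G$ that is well behaved under minimization in one variable at a time, but reveals its minimum only through a very long chain of evaluations. We then make $G$ the terminal cost of a system that sets the variables one after another. Auxiliary notation in this section is local to it. Bounds on derivatives refer to orders up to a fixed number depending on $d$, which may be taken as large as needed.

\subsection{The terminal cost}
Let $T$ be a large integer, and put
\[
L=T(T-1),\quad \nu=T^6,\quad M=L\nu,\quad \alpha=\frac1{12L},\quad \mu=\frac1{100L^2}.
\]
The hidden data are a bit $\beta\in\{0,1\}$ and unit vectors $v_k\in\R^\nu$, $1\le k<T^T$. A point $y\in\R^M$ has scalar coordinates $y^1,\dots,y^M$, grouped into consecutive blocks $y_1,\dots,y_L\in\R^\nu$.

We use the following smooth functions. Their derivatives of positive order are at most $T^C$.
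\begin{itemize}
\item The function $\varrho$ is convex, and $\varrho(s)=\max(s,0)$ for $|s|\ge\mu$. The smooth maximum $u\vee w=u+\varrho(w-u)$ is convex and nondecreasing in both arguments. It lies between $\max(u,w)$ and $\max(u,w)+\mu$, and it equals $\max(u,w)$ if $|u-w|\ge\mu$.
\item On $\R^\nu$ put $R(y)=R_0(|y|)$. Here $R_0(r)=r^2/2$ for $r\le6$, $0\le R_0''\le1$, and $R_0''=0$ for $r\ge7$. Thus $|y|-\frac12\le R(y)\le7|y|$.
\item The map $\sigma:\R^\nu\to\R^\nu$ satisfies $|\sigma(y)|\le|y|$, with $\sigma(y)=y$ for $|y|\le7$ and $\sigma(y)=0$ for $|y|\ge8$.
\item The cutoffs $\chi_0,\chi_1$ take values in $[0,1]$. We have $\chi_0=1$ below $\alpha$ and $\chi_0=0$ above $2\alpha$, while $\chi_1=0$ below $4\alpha$ and $\chi_1=1$ above $5\alpha$.
\item Put $\mathcal E(s)=\min_a[\varrho(s-a)+\mu a^2/2]$. The minimizer $a_*(s)$ lies between $0$ and $\max(s+\mu,0)$, and $\mathcal E'=\mu a_*$. For $s\le7/2$ this gives $a_*\le4$, $0\le\mathcal E\le8\mu$ and $0\le\mathcal E'\le4\mu$. So $s\mapsto s-\mathcal E(s)$ has an inverse $\psi$ on $(-\infty,3]$, with $s\le\psi(s)\le s+8\mu$ and $1\le\psi'\le1+5\mu$.
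\end{itemize}

Split the \emph{levels} $t=1,\dots,L$ into $T$ consecutive groups. Label the levels of group $i$, in order, as $(i,T-1),(i,T-2),\dots,(i,1)$. Start from $n_1=0$ and $\omega_1=1$. For $t=(i,j)$ define
\[
k_t=n_i+jT^{T-i},\quad a_t=v_{k_t}\cdot\sigma(y_t),\quad
\eta_t=\frac tL-12+14\omega_i,\quad \theta_t=\eta_t-a_t .
\]
Let the \emph{digit} $j_i\in\{0,\dots,T-1\}$ be the largest number such that $a_{(i,j)}>3\alpha$ for all $1\le j\le j_i$. Put
\begin{equation}\label{eq:omega}
n_{i+1}=n_i+j_iT^{T-i},\qquad
\omega_{i+1}=\omega_i\sum_{l=0}^{T-1}\chi_0(a_{(i,l+1)})\prod_{j=1}^{l}\chi_1(a_{(i,j)}),
\end{equation}
with the factor $\chi_0$ omitted for $l=T-1$. Only the term $l=j_i$ can be nonzero. Hence $0\le\omega_i\le1$ and $\eta_t\le3$. Finally, let $F_0=\beta$ and
\begin{equation}\label{eq:F}
\begin{gathered}
P_t=\theta_t\vee(R(y_t)-10),\qquad Q_t=\eta_t-\psi(\eta_t-F_{t-1}),\\
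F_t=Q_t\vee P_t+\mu R(y_t),\qquad
G^{(t)}=F_t+\mu\sum_{s\le t}\bigl(\tfrac12|y_s|^2-R(y_s)\bigr).
\end{gathered}
\end{equation}
Our function is $G=G^{(L)}$.

By the definition of $\psi$,
\[
F_{t-1}-8\mu\le Q_t\le F_{t-1},\qquad Q_t+\mathcal E(\eta_t-Q_t)=F_{t-1}.
\]
Since $P_t\ge\theta_t$ and $|a_t|\le|y_t|$, we have
\begin{equation}\label{eq:mono}
F_t\ge Q_t+\varrho(\eta_t-Q_t-a_t)+\mu R_0(|a_t|)\ge F_{t-1}.
\end{equation}
For the last step, note that the middle expression is convex in $a_t$ and has a critical point at $a_*(\eta_t-Q_t)\le4$. In particular $F_t\ge0$, so $\psi$ is applied only inside its domain. This remains true if some $v_k$ are shortened or replaced by $0$.

Let $G_j(y^1,\dots,y^j)$ be the minimum of $G$ over the remaining scalar coordinates.

\begin{lemma}\label{lem:G}
Each $G_j$ is smooth, and its derivatives of order at least two are bounded by $T^C$. We have $\partial_j^2G_j\ge\mu$ for $j\ge1$, and $G_0=\beta$. The minimizer that defines $G_j$ is unique and $T^{CT}$-Lipschitz in $(y^1,\dots,y^j)$. Also $G(0)\le4$ and $G(y)\ge\mu|y|^2/4-1$.
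\end{lemma}
\begin{proof}
\emph{Smoothness.} Near any point, either all digits before group $i$ are constant or $\omega_i$ vanishes identically. Indeed, if $j_l$ is the first digit that is not locally constant, then $a_{(l,j_l+1)}=3\alpha$ at that point. Every term of the sum in \eqref{eq:omega} for group $l$ then vanishes nearby.

Where $\omega_i=0$, the levels of group $i$ have $\theta_t\le|y_t|-11$, and hence $P_t=R(y_t)-10$. It follows that $\eta_t$ and $P_t$ are smooth everywhere, with derivatives of positive order at most $T^C$.

In \eqref{eq:F}, the partial derivative of $F_t$ with respect to $F_{t-1}$ lies in $[0,1+5\mu]$. By induction on $r\ge1$, the chain rule gives
\[
\sup\|D^rF_t\|\le(1+5\mu)\sup\|D^rF_{t-1}\|+T^C .
\]
Since $L\mu\le1$, this yields $\sup\|D^rF_t\|\le T^C$.

\emph{Minimization over a block.} If $|y_t|\ge7$, then $R(y_t)-10\ge|y_t|+4$. So $P_t$ does not change when $\sigma(y_t)$ is replaced by $y_t$. As $k_t$, $\eta_t$ and $Q_t$ do not depend on $y_t$, the function $Q_t\vee P_t$ is convex in $y_t$. The Hessian of $G^{(t)}$ in $y_t$ is therefore at least $\mu I$.

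Equality holds in \eqref{eq:mono} at
\begin{equation}\label{eq:argmin}
y_t=a_*\bigl(\psi(\eta_t-F_{t-1})\bigr)\,v_{k_t}.
\end{equation}
To see this, note that $|y_t|\le4$ there, so $R(y_t)-10\le-2$. Then either $P_t=\theta_t$, or both are at most $-2+2\mu\le Q_t-\mu$. In both cases $Q_t\vee P_t=Q_t\vee\theta_t$. Thus $\min_{y_t}G^{(t)}=G^{(t-1)}$, and $G_0=\beta$.

If $y^j$ belongs to block $t$, then $G_j$ is the minimum of $G^{(t)}$ over the rest of that block. This problem is $\mu$-strongly convex. The implicit function theorem bounds the derivatives of its minimizer, and those of $G_j$ of order at least two, by $T^C$. Partial minimization preserves $\mu$-strong convexity, so $\partial_j^2G_j\ge\mu$.

\emph{The Lipschitz bound.} Along the minimizing choice of the later blocks $s>t$, the value $F_s$ stays equal to $F_t$. By \eqref{eq:argmin}, each such block is then a function only of $F_t$ and of the blocks in earlier \emph{groups}. This function is $T^C$-Lipschitz, because near a point where $k_s$ is not constant we have $\eta_s\le-11$ and the block is $0$. There are $T$ groups, which gives the constant $T^{CT}$.

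Finally, $G(0)\le3+(L+1)\mu\le4$. The lower bound for $G$ follows from $F_L\ge0$, $R(y_s)\le7|y_s|$ and $49L\mu\le1$.
\end{proof}

The next lemma says that the hidden vectors can be discovered only in order.

\begin{lemma}\label{lem:chain}
Let $0\le l<(T-1)T^{T-1}$. Suppose that $|v_k\cdot\sigma(y_t)|<\alpha$ for all $t$ and all $k>l$. Then $G$ is unchanged near $y$ if $\beta$ and all $v_k$ with $k>l+1$ are replaced by $0$.
\end{lemma}
\begin{proof}
The hypothesis is an open condition, so it is enough to treat $y$ itself. Call a level \emph{dark} if $|a_t|<\alpha$ and \emph{full} if $a_t\ge5\alpha$. Shrinking $a_t$ toward $0$ at dark levels changes none of the $k_t$, $\omega_i$ or $\eta_t$. So we hold these fixed and regard $F_L$ as a function of the $\theta_t$.

\emph{Claim: if $r$ is dark and some later level is not full, then $\partial F_L/\partial\theta_r=0$.} Let $s$ be the first later level that is not full. Every group completed between $r$ and $s$, including that of $r$, contributes the factor $1$ in \eqref{eq:omega}. So $r$ and $s$ have the same weight $\omega$, and
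\begin{equation}\label{eq:gap}
\theta_s-\theta_r\ge\frac1L-6\alpha=\frac1{2L}.
\end{equation}
If the derivative were nonzero, the chain rule would force
\[
R(y_r)-10<\theta_r+\mu,\qquad Q_r<P_r+\mu,\qquad P_t<Q_t+\mu\quad(t>r).
\]
Since $\theta_r\le3+\alpha$, the first two inequalities give $R(y_r)\le15$ and $F_r\le\theta_r+17\mu$. For $t>r$ the third gives, inductively,
\[
P_t\le F_{t-1}+\mu\le5,\qquad R(y_t)\le15,\qquad F_t\le F_{t-1}+16\mu .
\]
Hence $\theta_s\le P_s\le\theta_r+18L\mu$. This contradicts \eqref{eq:gap} and proves the claim.

Now let $r=(i,j)$ be a level with $k_r>l+1$. It is dark by hypothesis. Suppose all later levels were full. Then $j_i=j-1$ and all later digits equal $T-1$, so $n_{T+1}=k_r-1>l$. But $n_{T+1}$ is the index $k_t$ of the level $t=(i',j_{i'})$, where $i'$ is the last group with a nonzero digit. That level has $a_t>3\alpha$, contrary to the hypothesis.

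So the claim applies to every level with $k_r>l+1$. It continues to apply as the corresponding $a_r$ are shrunk to $0$ together, and therefore $F_L$ does not change.

Finally, $k_1=(T-1)T^{T-1}>l$, so level $1$ is dark. Then $P_1\ge2$ and $Q_1\le1$, so $F_1$ does not depend on $\beta$.
\end{proof}

\subsection{The control problem}
\begin{lemma}\label{lem:embed}
There is a $K$-regular problem with $n=M+1$, $m=1$, $K\le T^C$ and $\Gamma\le T^{CT}$, and a point $\bar x$, such that property 2 of Theorem \ref{thm:hard} holds and
\[
\pi(\bar x)=\beta+1+\tfrac12\exp(2).
\]
The objects $f,g,c,K,\bar x$ do not depend on the hidden data. The germ of $q$ at any point depends on the hidden data only through the germ of $G$ at one known point.
\end{lemma}
\begin{proof}
\emph{Step 1: the dynamics.} The state is $x=(s,y)\in\R\times\R^M$. We rescale it at the end. Let
\[
\dot s=-\frac s{M+2},\qquad \dot y^j=-\rho_j(\tau)y^j+g_j(\tau)u,\qquad
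\tau=(M+2)(1-\log s),
\]
so that $\dot\tau=1$. On $[j-1,j]$ the coefficient $\rho_j\ge0$ is a bump supported inside the first half, with integral $\log(1/\varsigma)$, where $\varsigma$ is chosen in Step 2. The coefficient $g_j$ is a bump supported inside the second half, with $\int g_j^2=2/\mu$. On $[M+1,M+2]$ every $\rho_j$ rises smoothly to $1$, and it keeps this value for all $s\le1$. Otherwise the coefficients vanish. Write this system as $\dot x=f_0+gu$.

Put $\mathcal J=G-\mu|y|^2/4+1\ge0$. For $\tau\le M$, let $W(\tau,y)$ be the minimum of $\int_\tau^M\frac12u^2+\mathcal J(y(M))$. During its own interval, $y^j$ is first multiplied by $\varsigma$, and it can then be moved a distance $a$ at the least cost $\mu a^2/4$. Write $y=(y',y'')$, where $y'$ holds the first $j$ coordinates. Then $U_j=W(j,\cdot)$ is
\begin{equation}\label{eq:U}
U_j(y)=\min_\xi\bigl[G(y',\xi)-\zeta\cdot\xi\bigr]-\frac\mu4|y'|^2+\frac\mu4\varsigma^2|y''|^2+1,
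\qquad \zeta=\frac{\mu\varsigma}2y'' .
\end{equation}

\emph{Step 2: smoothness of $W$.} Let $\bar r=T^C$ be a radius, fixed in Step 3 independently of $\varsigma$. Let $m_i(y^1,\dots,y^{i-1})$ be the minimizer of $G_i$ in its last variable. By Lemma \ref{lem:G} it is $T^C$-Lipschitz, and
\[
G-G_j=\sum_{i>j}(G_i-G_{i-1})\ge\frac\mu2\sum_{i>j}(y^i-m_i)^2 .
\]
Let $\xi_0(y')$ be the minimizer of $G(y',\cdot)$. Estimating the coordinates one after another gives
\[
G(y',\xi)-G_j(y')\ge a_0|\xi-\xi_0(y')|^2,\qquad a_0=\exp(-T^C).
\]
So the Hessian of $G$ in $\xi$ is at least $a_0I$ within distance $a_0T^{-C}$ of $\xi_0$. Every minimizer in \eqref{eq:U} lies within $|\zeta|/a_0$ of $\xi_0$. For $|\zeta|\le a_0^2T^{-C}$ the minimizer $\xi(y',\zeta)$ is therefore unique and smooth. Its derivatives of positive order are at most $\exp(T^C)$, uniformly in $y'$. The gradient of the minimum with respect to $\zeta$ is $-\xi$.

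Now take $\varsigma=\exp(-T^{C_2})$ with $C_2$ large. On the slab $|y''|\le\bar r$, the derivatives of order at least two of $U_j-G_j+\mu|y'|^2/4$ are then at most $\mu/2$, and $\xi$ is $T^{CT}$-Lipschitz in $y$. In particular $\partial_j^2U_j\ge0$ there. Since $U_j\ge0$ and $U_j(0)\le\mathcal J(0)\le5$, the Hessian bound also gives $|\nabla U_j(0)|\le T^C$.

For $\tau\in[j-1,j]$ put $\lambda(\tau)=\exp(-\int_\tau^j\rho_j)$ and $\Sigma(\tau)=\int_\tau^jg_j^2$. The optimal final value $w$ of $y^j$ and the value function are given by
\[
w+\Sigma\,\partial_jU_j=\lambda y^j,\qquad W=U_j+\tfrac12\Sigma\,(\partial_jU_j)^2,
\]
where $U_j$ is evaluated with $w$ in place of $y^j$. The left side of the first equation has derivative at least $1$ in $w$. So $w$ and $W$ are smooth for $|y|\le\bar r$, with derivatives at most $T^C$. Near integer times $W$ does not depend on $\tau$, so the pieces join smoothly. For $\tau\le0$ we have $W=U_0$.

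For $\tau\ge M$ put $W=\chi(\tau)\mathcal J(y)$, where $\chi$ decreases smoothly from $1$ to $0$ inside $[M,M+1]$. Put $W=0$ for $s\le1$. Then $W\ge0$ solves \eqref{eq:hjb} for the data $f_0$, $g$ and $q_0=-\chi'(\tau)\mathcal J(y)\ge0$.

\emph{Step 3: positive definiteness.} For $0<\varpi\le1$ set
\begin{gather*}
V_0=\tfrac12s^2+\tfrac12\varpi(1+s^2)|y|^2,\\
f=f_0+gg^T\nabla V_0,\qquad q=q_0-\nabla V_0\cdot f_0-\tfrac12(g\cdot\nabla V_0)^2 .
\end{gather*}
Substitution shows that $V=W+V_0$ solves \eqref{eq:hjb} for $f,g,q$, with closed loop field $b=f_0-gg^T\nabla W$. Treating $s\le1$ and $s\ge1$ separately, we find
\[
-\nabla V_0\cdot f_0\ge\frac{s^2+\varpi|y|^2}{M+2},\qquad
\tfrac12(g\cdot\nabla V_0)^2\le36\varpi^2\max|g|^2\,|y|^2 .
\]
So a choice $\varpi=T^{-C}$, independent of $\varsigma$, gives $q\ge T^{-C}|x|^2$. Also $V\ge\varpi|x|^2/2$.

Let $\bar x=(\exp(1),0)$, $c=9$ and $\bar r=16/\sqrt\varpi$. We take the ball of radius $\bar r$ as the state space. The set $\{V\le27\}$ lies in the ball of radius $\bar r/2$, and $\pi=V$ on it by Lemma \ref{lem:ver}. On the segment from $0$ to $\bar x$ we have $W\le\mathcal J(0)\le5$, and so $V\le9$. By \eqref{eq:U}, $W(0,0)=\beta+1$, which gives the stated value of $\pi(\bar x)$. Dividing the state by $\bar r/2$ yields a $K$-regular problem with $K\le T^C$ and does not change $\Gamma$. The hidden data enter only through $q_0$.

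\emph{Step 4: the sensitivity.} Until $\tau=M$ the closed loop follows the optimal trajectory of the finite horizon problem. By Step 2, its endpoint $y(M)$ is $T^{CT}$-Lipschitz in the initial $y$. On each interval $[j-1,j]$ the optimal control is a multiple of $g_j$. So at intermediate times each coordinate is a linear combination of its initial and final values, with coefficients in $[0,1]$ that do not depend on $y$. After $\tau=M$ the motion of $y$ is linear and nonexpanding. Thus $\|D_y\varphi_t\|\le T^{CT}$.

For $s\ge1$ the $s$ component of $b$ has modulus at least $1/(M+2)$. The identity $D\varphi_t(x)b(x)=b(\varphi_t(x))$ then bounds $\partial_s\varphi_t$ by $T^{CT}$ as well. For $s\le1$ the flow is a linear contraction.
\end{proof}

\subsection{Proof of the lower bound}
{\em Proof of Theorem \ref{thm:hard}.}
Use the problems of Lemma \ref{lem:embed}. Choose $\beta$ uniformly, and choose the $v_k$ independently and uniformly from $\{\pm\nu^{-1/2}\}^\nu$. After fixing its random choices, we may assume the algorithm is deterministic. Suppose it makes at most $T^T/2$ rounds of at most $T^T$ evaluations each.

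Run it against a substitute oracle, which answers round $r$ with $\beta$ and all $v_k$, $k>r$, replaced by $0$. The points chosen in round $r$ then depend only on $v_1,\dots,v_{r-1}$. For such a point and $k\ge r$, Hoeffding's inequality and $|\sigma|\le8$ give
\[
\Pr\bigl(|v_k\cdot\sigma(y_t)|\ge\alpha\bigr)\le2\exp(-\alpha^2\nu/128)\le2\exp(-T^2/18432).
\]
There are at most $LT^{3T}$ such events. For large $T$, with probability at least $9/10$ none of them occurs.

In that case Lemma \ref{lem:chain}, with $l=r-1$, shows round by round that the true oracle gives the same answers. The output of the substitute run is independent of $\beta$, while the two possible values of $\pi(\bar x)$ differ by $1$. So the algorithm succeeds with probability at most $1/2+1/10<2/3$.

By Theorem \ref{thm:lower} and Lemma \ref{lem:embed}, all these problems have margin at least $T^{-C_3T}$, where $C_3$ depends only on $d$. Given $\delta_0$, take the largest $T$ with $T^{-C_3T}\ge\delta_0$. For small $\delta_0$ we then have $T\le\log(1/\delta_0)$ and $T^T/2\ge\delta_0^{-1/C}$.
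\endproof

\end{document}
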